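# A Short Proof that Blackbox Regret Minimization Suffices for Autonomous Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Gajane, Auer and Ortner that any reinforcement learning algorithm with sublinear regret can be used to learn to navigate a Markov decision process without rewards. We give a short proof that rests on one Chernoff-type inequality and imports no lemma from the exploration literature. The theorem is false for the original pseudocode taken verbatim, so we make two corrections to its evaluation step and give a counterexample for each. For the corrected algorithm we obtain all of the original guarantees. The dependence of the sample complexity on the accuracy improves from $\epsilon^{-\max(4,1/(1-\alpha))}$ to $\epsilon^{-\max(3,1/(1-\alpha))}$, where $T^\alpha$ is the growth rate of the regret.

## 1 Introduction

An agent that receives no rewards can still learn how to get around. In the model of [Lim and Auer, 2012], it must find the states that are incrementally reachable in $L$ expected steps, and learn to reach each of them in $(1+\epsilon)L$ expected steps. The algorithm META-EXPLORE of [Gajane *et al.*, 2023] delegates this task to an arbitrary online reinforcement learning (RL) algorithm. Their Theorem 1 bounds the resulting sample complexity in terms of the regret of this black box. The present article gives a simpler proof of that theorem.

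### 1.1 Related Work

The closest work is [Gajane *et al.*, 2023], and we know of no other proof of the black-box theorem. The design of the algorithm, including the output policies, is theirs. The arguments for state discovery go back to [Lim and Auer, 2012], and the view of the incrementally reachable states as a least fixed point appears in [Chen *et al.*, 2023]. These two papers, like [Tarbouriech *et al.*, 2020] and [Cai *et al.*, 2022], analyze purpose-built algorithms rather than a reduction.

[Tarbouriech *et al.*, 2019, Section 3] reduce reaching a goal to an average-reward problem, and observe that this multiplies the regret by roughly the optimal hitting time. We avoid that factor by making the goal slow to leave, like the rewarding state in the lower-bound construction of [Jaksch *et al.*, 2010]. Analyzing a random iterate of an online learner by a martingale is the usual online-to-batch method [Littlestone, 1989; Cesa-Bianchi *et al.*, 2004]. The formula for the expected time under restarts is classical [Luby *et al.*, 1993] and is also used by Gajane *et al.*

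### 1.2 Main Contribution

Three observations shorten the analysis.

- **One statistic certifies a policy.** The output policy repeats a truncated trial. The mean length of a trial already bounds its failure probability, so the latter need not be estimated or tested.
- **Certification does not involve regret.** The regret bound is used once, to show that reachable targets are accepted.
- **Time at the target is free.** If the black box may stay at the target for about $L$ simulated steps per visit, then reachability implies an optimal average loss of at most $1/2$. Acceptance follows by counting steps.

The original analysis uses three martingale difference sequences, two concentration inequalities, five lemmas and two propositions of its own, and four lemmas from earlier papers. Ours consists of three short lemmas, including the concentration inequality, and a union bound.

## 2 Problem Setting

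Let $\mathcal M$ be a Markov decision process (MDP) with a countable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, unknown transition probabilities $P(s'|s,a)$, and starting state $s_0$. Policies may be randomized and history-dependent.

**Assumption 1.** *An action* RESET *leads from every state to $s_0$.*

**Definition 1** (Navigation time). *Let $\tau_\pi(s)$ be the expected time at which policy $\pi$, started in $s_0$, first visits $s$. A policy is* on $\mathcal K\subseteq\mathcal S$ *if it plays* RESET *outside $\mathcal K$. Let $\tau_{\mathcal K}(s)$ be the infimum of $\tau_\pi(s)$ over the policies on $\mathcal K$.*

**Definition 2** (Incrementally reachable states). *For a partial order $\prec$ on $\mathcal S$, let $\mathcal S_L^\prec$ be the smallest set $\mathcal X\ni s_0$ that contains every $s$ with $\tau_{\{s'\in\mathcal X:\,s'\prec s\}}(s)\le L$. Let $\mathcal S_L^\rightarrow:=\bigcup_\prec\mathcal S_L^\prec$.*

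With countably many states and finitely many actions, the minimal expected time to hit a state is attained by a stationary deterministic policy [Puterman, 1994, Section 7.3]. Hence these definitions do not depend on the class of policies allowed. Neither does the *diameter* $D$ of a finite MDP, which is the maximum over ordered pairs of states of the minimal expected travel time.

**Assumption 2** (Black box). *Let the online algorithm $\mathfrak A$ run with confidence parameter $\delta'\le 1/3$, from any state of an MDP with at most $k+2$ states, $A$ actions, losses in $[0,1]$, diameter $D<\infty$ and optimal average loss $\nu^*$. For each $T$, with probability at least $1-\delta'$, its total loss in the first $T$ steps is at most*

$$T\nu^*+B(k,A)\,T^\alpha D^\beta\log^c(T/\delta').$$

*Here $0\le\alpha<1$ and $\beta,c\ge0$ are constants, and $B$ is nondecreasing in $k$.*

This is the hypothesis of [Gajane *et al.*, 2023], with the logarithm that they suppress written out. The indexing also follows theirs: they write $B(|\mathcal K|,A)$ for an MDP consisting of $\mathcal K$ and two further states. Without loss of generality $B\ge1$ and $\alpha+\beta\ge1$ (Appendix B).

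## 3 Algorithm and Main Result

The inputs are $L\ge1$, $\delta\in(0,1)$ and $\epsilon\in(0,1]$. As in the original, a larger $\epsilon$ is replaced by 1. Put

$$\eta:=\frac\epsilon8,\qquad \delta_j:=\frac{\delta}{10j^2},\qquad \Gamma:=\Big\lceil\Big(1+\frac1\eta\Big)L\Big\rceil .$$

Since $\eta\le1/8$, we have $L/\eta\le\Gamma+1\le2L/\eta$.

### 3.1 Major Steps of the Algorithm

The algorithm grows a set $\mathcal K$ of *known* states. Each *round* tests a target $\bar s\notin\mathcal K$ by running $\mathfrak A$ on the following MDP.

**Definition 3** (Induced MDP). *The MDP $\mathcal M_{\bar s}$ has states $\mathcal K\cup\{\bar s,\bot\}$. The loss is 0 in $\bar s$ and 1 elsewhere.*

- *In $\mathcal K$, transitions are those of $\mathcal M$, with $\bot$ standing for all states outside $\mathcal K\cup\{\bar s\}$.*
- *In $\bot$, every action acts as* RESET *and leads to $s_0$.*
- *In $\bar s$,* RESET *leads to $\bot$. Any other action leads to $s_0$ with probability $1/L$ and otherwise stays in $\bar s$.*

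An *episode* starts in $s_0$ and ends on arrival in $\bar s$. The next one starts when the run is back in $s_0$. Episodes are executed in $\mathcal M$, each preceded by a RESET. The steps between episodes have known transition probabilities, so they are simulated and cost no exploration steps.

Let $T_i$ be the length of episode $i$. The $i$-th *hypothesis* is a copy of $\mathfrak A$ with the history it has at the start of episode $i$.

> **Algorithm 1** META-EXPLORE (corrected)
>
> Start with $\mathcal K=\{s_0\}$, and let $\pi_{s_0}$ be the policy that always resets.
>
> 1. **State discovery.** Let $s$ be the newest known state and $k=|\mathcal K|$. For each action $a$, make $n_k:=\lceil L\log(AL/\delta_k)\rceil$ *trips*: reset, follow $\pi_s$ to $s$, play $a$, and record the next state. Let $\mathcal U$ be the set of all states recorded so far that are not in $\mathcal K$.
> 2. **Choice of target.** If $\mathcal U$ is empty, stop. Otherwise remove any state $\bar s$ from $\mathcal U$.
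> 3. **Target evaluation.** Let this be the $r$-th round, and let $\Lambda$ be the least integer with
> $$\Lambda\ge\frac{6}{\eta^3}\log\frac1{\delta_r}\quad\text{and}\quad B(|\mathcal K|,A)(3L\Lambda)^\alpha(6L)^\beta\log^c\frac{3L\Lambda}{\delta_r}\le\eta L\Lambda. \tag{1}$$
> Run a fresh copy of $\mathfrak A$ on $\mathcal M_{\bar s}$ from $s_0$, with confidence parameter $\delta_r$, for $\Lambda$ episodes. The round *succeeds* if
> $$T_1+\dots+T_\Lambda\le(1+3\eta)L\Lambda, \tag{2}$$
> and it is aborted once this budget is used up. After a success, form $\pi_{\bar s}$ as below, add $\bar s$ to $\mathcal K$ and go to Step 1. Otherwise go to Step 2.

### 3.2 Description of the Output Policy

The policy $\pi_{\bar s}$ makes independent *trials* until it reaches $\bar s$. A trial picks one of the $\Lambda$ hypotheses uniformly and runs it from $s_0$. If $\bar s$ is not reached within $\Gamma$ steps, the trial *fails* and ends with a RESET. This is a policy on the set of states that were known before $\bar s$.

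### 3.3 Performance Guarantee

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1*

*(a) returns a set $\mathcal K$ with $\mathcal S_L^\rightarrow\subseteq\mathcal K\subseteq\mathcal S_{(1+\epsilon)L}^\rightarrow$, so that $S:=|\mathcal K|\le|\mathcal S_{(1+\epsilon)L}^\rightarrow|$;*

*(b) stops after*

$$\tilde O\left(\frac{S^2A\,[B(S,A)]^{\frac1{1-\alpha}}\,L^{2+\frac{\alpha+\beta-1}{1-\alpha}}}{\epsilon^{\max\left(3,\frac1{1-\alpha}\right)}}\right)$$

*exploration steps;*

*(c) returns for each $s\in\mathcal K$ a policy $\pi_s$ with $\tau_{\pi_s}(s)\le(1+\epsilon)L$.*

Here $\tilde O$ hides logarithmic factors and constants that depend on $\alpha,\beta,c$.

### 3.4 Relation to Existing Work

Theorem 1 of [Gajane *et al.*, 2023] makes these claims with 4 in place of 3 in (b). Apart from the tuning of $\Lambda$ and of the confidence parameters, Algorithm 1 differs from theirs in two places.

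1. In their induced MDP, every action in $\bar s$ returns to $s_0$ at once. A visit to the target is then worth too little for the regret bound to force any visits within the budget. Moreover, $\bot$ may be unreachable, which makes the diameter infinite.
2. Their success criterion has a second check, on the fraction of long episodes. We delete it.

Appendix A shows that each of these two features can make the original algorithm violate (a).

## 4 Analysis

After stating the concentration inequality, we show that reachable targets are accepted (Lemma 2) and that accepted targets have good policies (Lemma 3). Both lemmas are conditional on the history before the round. In their proofs we let the run of $\mathfrak A$ on $\mathcal M_{\bar s}$ continue forever. This changes neither the event (2) nor the hypotheses of a successful round.

### 4.1 A Chernoff Bound for Adapted Sequences

**Lemma 1** ([Freedman, 1973]). *Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $\mu_i=\mathbb E[X_i|\mathcal F_{i-1}]$. For $0\le x<y$,*

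$$\mathbb P\Big[\sum_iX_i\le x,\ \sum_i\mu_i\ge y\Big]\le\exp\Big(-\frac{(y-x)^2}{2y}\Big).$$

*Proof.* Let $\lambda=1-x/y$ and $\kappa=\lambda-\lambda^2/2>0$. Since $e^{-\lambda X_i}\le1-\kappa X_i$, we have $\mathbb E[e^{-\lambda X_i}|\mathcal F_{i-1}]\le e^{-\kappa\mu_i}$. Thus $\exp(\kappa\sum_i\mu_i-\lambda\sum_iX_i)$ has mean at most 1. Markov's inequality bounds the probability by $e^{\lambda x-\kappa y}$, which is the stated value. ∎

### 4.2 Reachable Targets Are Accepted

**Lemma 2.** *Suppose that at the start of round $r$ we have $\tau_{\mathcal K}(\bar s)\le L$, and $\tau_{\mathcal K}(s)\le2L$ for all $s\in\mathcal K$. Then the round succeeds with probability at least $1-2\delta_r$.*

*Proof.* The diameter of $\mathcal M_{\bar s}$ is at most $2+4L\le6L$. Indeed, at most two resets lead from any state to $s_0$. From there, a stationary policy on $\mathcal K$ behaves as in $\mathcal M$, except for one extra step after each visit to $\bar s$, which at most doubles its navigation time. Finally, $\bot$ is one step from $\bar s$.

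Also $\nu^*\le1/2$. To see this, travel to $\bar s$ in expected time at most $L$, play an action other than RESET until the state changes, and repeat. (Such an action exists because $\bar s\ne s_0$ is reachable.) Each stay in $\bar s$ has mean length $L$, so in the long run at least half of the steps have loss 0.

Consider the first $T=\lfloor(2+4\eta)L\Lambda\rfloor\le3L\Lambda$ steps in $\mathcal M_{\bar s}$. By Assumption 2 and (1), with probability at least $1-\delta_r$ their total loss is at most

$$T/2+\eta L\Lambda\le(1+3\eta)L\Lambda. \tag{3}$$

In that case the number of these steps taken in $\bar s$ is at least $T/2-\eta L\Lambda\ge(1+\eta/2)L\Lambda$, where we used $\eta L\Lambda\ge1$.

Let $X_t$ indicate that step $t$ leaves $\bar s$. Its conditional mean is at least $1/L$ whenever step $t$ is taken in $\bar s$. Apply Lemma 1 with $x=\Lambda$ and $y=(1+\eta/2)\Lambda$. Outside a further event of probability at most $e^{-\eta^2\Lambda/9}\le\delta_r$, the run leaves $\bar s$ more than $\Lambda$ times. So $\Lambda$ episodes are completed within the $T$ steps. Every step of an episode has loss 1, and hence (3) gives (2). ∎

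### 4.3 Bound on the Navigation Time of the Output Policy

**Lemma 3.** *With probability at least $1-\delta_r$, the following holds. If round $r$ succeeds, then $\tau_{\pi_{\bar s}}(\bar s)\le(1+\epsilon)L$, and each trial of $\pi_{\bar s}$ fails with probability at most $1/e$.*

*Proof.* Let $X_i=\min(T_i,\Gamma+1)/(\Gamma+1)$, with $X_i=0$ if episode $i$ never starts. Let $\mu_i$ be its mean given the history before episode $i$, and put $u=L\Lambda/(\Gamma+1)\ge\eta\Lambda/2$. Success implies $\sum_{i\le\Lambda}X_i\le(1+3\eta)u$. By Lemma 1, the probability that the round succeeds and $\sum_{i\le\Lambda}\mu_i\ge(1+4\eta)u$ is at most

$$\exp\Big(-\frac{\eta^2u}{2(1+4\eta)}\Big)\le e^{-\eta^3\Lambda/6}\le\delta_r .$$

Suppose now that the round succeeds and $\sum_{i\le\Lambda}\mu_i<(1+4\eta)u$, and fix the hypotheses. A run of hypothesis $i$ has the conditional law of episode $i$. A trial, counting the RESET if it fails, therefore has mean length

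$$m=\frac{\Gamma+1}{\Lambda}\sum_{i\le\Lambda}\mu_i\le(1+4\eta)L .$$

A failed trial has length $\Gamma+1$, so the failure probability satisfies $p\le m/(\Gamma+1)\le\eta(1+4\eta)<1/e$. The trials are independent, which gives $\tau_{\pi_{\bar s}}(\bar s)=m\sum_{j\ge0}p^j=m/(1-p)$. Hence

$$\frac1{\tau_{\pi_{\bar s}}(\bar s)}\ \ge\ \frac1m-\frac1{\Gamma+1}\ \ge\ \frac1L\Big(\frac1{1+4\eta}-\eta\Big)\ \ge\ \frac1{(1+8\eta)L}.$$

The last step uses $(1+4\eta)(1+8\eta)\le3$. Since $8\eta=\epsilon$, the claim follows. ∎

### 4.4 Proof of Theorem 1

*Proof.* For all $r,k,j\ge1$ we exclude the following events.

- Round $r$ meets the hypotheses of Lemma 2 and does not succeed, or it violates the conclusion of Lemma 3. This has probability at most $3\delta_r$.
- For the $k$-th known state $s$, there is a pair $(a,s')$ with $P(s'|s,a)\ge1/L$ such that all $n_k$ samples of $a$ miss $s'$. At most $AL$ pairs satisfy the inequality, so this has probability at most $AL\,e^{-n_k/L}\le\delta_k$.
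- The $j$-th trip overall uses a policy whose trials fail with probability at most $1/e$, and its first $\lceil\log(1/\delta_j)\rceil$ trials all fail. This has probability at most $\delta_j$.

The total probability is at most $5\sum_j\delta_j=\pi^2\delta/12<\delta$. Assume that none of these events occurs.

**(c)** This is the conclusion of Lemma 3.

**(b)** We first check that $\mathcal K$ stays finite. By (c) and Markov's inequality, $\pi_s$ reaches $s$ within $h=\lceil4L\rceil$ steps with probability at least $1/2$. So $h$ uniformly random actions visit each known state with probability at least $A^{-h}/2$. They visit at most $h+1$ states, whence $|\mathcal K|\le2(h+1)A^h$.

There are at most $J=SAn_S=\tilde O(SAL)$ trips, and each takes $\tilde O(\Gamma)=\tilde O(L/\epsilon)$ steps. They record at most $J$ states. Each recorded state is evaluated at most once for each of the $S$ values of $\mathcal K$, so there are at most $SJ$ rounds. A round takes at most $3L\Lambda$ steps in $\mathcal M$, resets included. Solving (1) for $L\Lambda$, the total number of steps is

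$$\tilde O\left(S^2AL\left[\Big(\frac{B(S,A)L^\beta}{\epsilon}\Big)^{\frac1{1-\alpha}}+\frac L{\epsilon^3}\right]\right). \tag{4}$$

This implies (b), because $B\ge1$ and $1+\frac\beta{1-\alpha}=2+\frac{\alpha+\beta-1}{1-\alpha}\ge2$.

**(a)** Order $\mathcal K$ by time of acceptance. Each $\pi_s$ is a policy on the predecessors of $s$, so (c) gives $\mathcal K\subseteq\mathcal S_{(1+\epsilon)L}^\rightarrow$.

For the other inclusion, suppose that the final set $\mathcal K$ omits a state $\bar s$ with $\tau_{\mathcal K}(\bar s)\le L$. Let $q=\max_{s\in\mathcal K,\,a\in\mathcal A}P(\bar s|s,a)$. Under an optimal policy on $\mathcal K$, the hitting time $H$ of $\bar s$ satisfies

$$1=\sum_{t\ge1}\mathbb P[H=t]\le q\sum_{t\ge1}\mathbb P[H\ge t]\le qL .$$

So $q\ge1/L$, and $\bar s$ was recorded. It was therefore evaluated with the final set $\mathcal K$. By (c), that round met the hypotheses of Lemma 2, so it succeeded, a contradiction.

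Thus $\mathcal K$ contains every $s$ with $\tau_{\mathcal K}(s)\le L$. A policy on a subset of $\mathcal K$ is also a policy on $\mathcal K$, so $\mathcal K$ is closed under the rule of Definition 2 for every order $\prec$. Hence $\mathcal S_L^\rightarrow\subseteq\mathcal K$. ∎

## 5 Concluding Remarks

Once the target state is made slow to leave, the black-box theorem follows from one use of the regret bound and two uses of a Chernoff bound. The sharper estimate (4) separates the cost of learning a policy from the cost of certifying it. For UCRL2 [Jaksch *et al.*, 2010] it gives $\tilde O(S^4A^2L^3/\epsilon^2+S^2AL^2/\epsilon^3)$.

The proof of (4) invokes the regret bound only on the MDPs of Definition 3. It therefore also applies to a black box designed for a structured class of environments, provided that the class contains these MDPs.

## A Counterexamples for the Uncorrected Algorithm

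This appendix is not used in the proof of Theorem 1. Let $\mathcal M$ have states $s_0,\bar s$ and actions RESET and $a$. In $s_0$, action $a$ leads to $\bar s$ with probability $1/L$ and otherwise stays put. Then $\bar s\in\mathcal S_L^\rightarrow$, and the original algorithm evaluates $\bar s$ at most once. A rejection therefore violates (a).

**The original induced MDP.** On $n$ states, UCRL2 has regret at most $34Dn\sqrt{AT\log(T/\delta')}$ for $T>1$, with probability at least $1-\delta'$ [Jaksch *et al.*, 2010, Theorem 2]. Taking the geometric mean with the trivial bound $T$ gives a bound $bT^{4/5}D^{1/2}$, where $b\ge1$ depends only on $n$, $A$ and, logarithmically, on $\delta'$.

For an integer $W$, define a black box $\mathfrak A_W$ as follows.

1. Run UCRL2 for $W$ steps, and let $G$ be $W$ minus the loss incurred.
2. If $G\le W^{4/5}$, play a fixed action (RESET, where available) for $3W$ steps.
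3. Continue with a fresh copy of UCRL2.

Consider any MDP with at least two states, and suppose both copies of UCRL2 meet their bounds. If the second phase occurs, then

$$W(1-\nu^*)\le G+bW^{4/5}D^{1/2}\le2bW^{4/5}D^{1/2},$$

and that phase adds at most $3W(1-\nu^*)$ to the regret. So $\mathfrak A_W$ has regret at most $8bT^{4/5}D^{1/2}$ with probability at least $1-2\delta'$, whatever the value of $W$.

Fix $\epsilon$ and $\delta<1/2$, and let $L$ be large. For this regret bound, the original algorithm demands $\Lambda_0=L^{3/2+o(1)}$ episodes within $(1+3\eta)L\Lambda_0$ steps. Choose $W=\lfloor L\Lambda_0/2\rfloor$, so that $W^{4/5}=L^{2+o(1)}>\Lambda_0$.

The number $N$ of arrivals in $\bar s$ during the first $W$ steps has mean at most $W/L\le\Lambda_0/2$. Thus $N<\Lambda_0$ with probability at least $1/2$. In the original induced MDP we have $G\le N$, so $\mathfrak A_W$ then resets until step $4W>(1+3\eta)L\Lambda_0$. Hence $\bar s$ is rejected with probability at least $1/2>\delta$. Changing $\Lambda_0$ by constant or logarithmic factors does not help.

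**The second check.** Let $\hat p$ be the fraction of episodes longer than $\Gamma$. The original algorithm also requires

$$\frac{(1+5\eta)L+\hat p+\eta}{1-\hat p-\eta}\le(1+8\eta)L .$$

Take $L=\epsilon=1$, so that $\Gamma=9$. A round that stays within its budget has $\hat p\le11/80$, and the check then reduces to $\hat p=0$. Now prefix any black box with ten resets. This adds at most 10 to its regret but forces $\hat p>0$, so $\bar s$ is always rejected.

## B Normalization of the Regret Bound

Take two states with losses 1 and 0, and let every action switch between them with probability $1/D$, where $D\ge2$ is even. This MDP has diameter $D$ and $\nu^*=1/2$. From the state with loss 1, any algorithm incurs loss $D/2$ in its first $D/2$ steps with probability at least $1/2$. Assumption 2 with $\delta'=1/3$ therefore implies

$$D/4\le B(k,A)\,(D/2)^\alpha D^\beta\log^c(3D/2).$$

Letting $D\to\infty$ gives $\alpha+\beta\ge1$. Taking $D=2$ bounds $B$ below by a positive constant, so replacing $B$ by $\max(B,1)$ changes only constants. This normalization is used only to pass from (4) to the form of the bound in Theorem 1(b).
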